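# A Short Proof of the MaxGap-Bandit Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MaxGap-bandit problem, a learner samples $K$ distributions adaptively to locate the widest gap between consecutive means. Katariya, Tripathy and Nowak bounded the sample complexity of two algorithms for this problem, MaxGapElim and MaxGapUCB. We derive their bound from two elementary facts about points on a line. For MaxGapUCB, one counting argument replaces the level sets and case analysis of the original proof. The same two facts handle MaxGapElim. There we also supply a step missing from the original argument, which concerns arms that have already been eliminated.

## 1 Introduction

Suppose that $K$ items receive noisy scores and must be divided into a high group and a low group. When no threshold or group size is given, it is natural to cut at the widest empty stretch between the mean scores. Katariya, Tripathy and Nowak [7] introduced the problem of finding this cut by adaptive sampling.

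Their main theorem is harder than its analogue for best-arm identification, because samples of an item do not by themselves show that it has no large gap beside it. Some other item must be located precisely enough to block that gap, and one has to prove that the algorithm samples this other item as well. This paper gives a short proof that it does.

### 1.1 Notation and Problem Statement

There are $K\ge3$ arms with real means $\mu=(\mu_1,\dots,\mu_K)$, ordered as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$, and an error probability $\delta\in(0,1)$. A *gap* of a vector $\nu\in\mathbb R^K$ is a nonempty open interval whose endpoints are coordinates of $\nu$ and which contains no coordinate of $\nu$.

As in [7], the longest gap $(\mu_{(m+1)},\mu_{(m)})$ of $\mu$ is unique, and so are the arms $(m)$ and $(m+1)$ at its ends. (A third arm at an endpoint would keep MaxGapElim from stopping.) Write $\Delta$ for the length of this gap and $S=[K]\setminus\{(m),(m+1)\}$. Arms in $S$ may have equal means.

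The paper [7] uses Hoeffding confidence intervals without naming a class of distributions. We take the samples to be independent and to satisfy Hoeffding's condition: a sample $X$ of arm $a$ has

$$\mathbb E\,e^{\eta(X-\mu_a)}\le e^{\eta^2/8}\qquad\text{for all }\eta\in\mathbb R.\tag{1}$$

This covers rewards in $[0,1]$ [3] and Gaussian rewards with variance at most $1/4$. Other sub-Gaussian rewards satisfy (1) after rescaling.

The hardness parameter of [7] is $\gamma_a=\min\{\gamma_a^l,\gamma_a^r\}$, where

$$\gamma_a^r=\max_{j:\;0<\mu_j-\mu_a<\Delta}\ \min\{\mu_j-\mu_a,\ \Delta-(\mu_j-\mu_a)\},\tag{2}$$

and $\gamma_a^l$ is defined with $\mu_a-\mu_j$ in place of $\mu_j-\mu_a$. A maximizer is called a *helper* of $a$, and an empty maximum is $\infty$.

For $a\in S$, the gaps next to $\mu_a$ are shorter than $\Delta$. So $\gamma_a^r=\infty$ only if $\mu_a=\mu_{(1)}$, and $\gamma_a^l=\infty$ only if $\mu_a=\mu_{(K)}$. In particular, $0<\gamma_a\le\Delta/2$.

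### 1.2 Comparison to the Original Proof

The analysis of MaxGapUCB in [7, Appendix D.2] works with an explicit formula for the upper confidence bound on a gap. It sorts the arms into three level sets that change over time, follows the two arms that determine the bound, and distinguishes the possible orders of four means. This takes six lemmas and two corollaries. We instead fix one point of the real line and count the rounds in which an optimistic gap covers it.

The analysis of MaxGapElim in [7, Appendix D.1] is brief, but it gives the helper the confidence radius of an active arm. The helper may already have been eliminated. Appendix C shows that this step cannot be justified by the validity of the confidence intervals alone. We repair it in Appendix B without changing the algorithm, at the cost of a large absolute constant.

### 1.3 Summary of Main Results and Paper Organization

We prove the sample complexity theorem [7, Theorem 2] for both algorithms, with the same parameters $\gamma_a$ and the same logarithmic factor. Our count includes the samples of arms $(m)$ and $(m+1)$. No result of [7] is used. The accuracy statement [7, Theorem 1] is separate, and we do not treat it.

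Section 3 recalls the algorithms. Section 4 defines the confidence bounds and proves the two facts we need. Section 5 proves the theorem, with one lemma on eliminated arms and one tail estimate deferred to Appendix B.

## 2 Related Work

The closest work is [7], to which the problem, the algorithms, the parameter $\gamma_a$ and the notion of a helper are due. So is the insight that MaxGapUCB samples a helper along with the arm it helps. Our Lemma 1 is a form of their Lemma 12, which they prove by cases from the explicit formula. Chandran, Reddy and Bhashyam [1] study clustering into more than two groups, and extend MaxGapElim to several gaps. We know of no later proof of the bound for MaxGapUCB.

A second line of work is best-arm identification. The two algorithms descend from successive elimination [2] and lil'UCB [5]. Our device of tracking the confidence intervals that contain a fixed point is borrowed from the analysis of LUCB [6], where the point separates the top arms from the rest.

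The tail estimate in Appendix B uses the standard line-crossing bound that follows from Ville's inequality [8]; see [4] for a general treatment.

## 3 MaxGap Bandit Algorithms

Let $T_a(t)$ and $\hat\mu_a(t)$ be the sample count and empirical mean of arm $a$ after round $t$. Its confidence interval is

$$I_a(t)=[l_a(t),r_a(t)]=[\hat\mu_a(t)-c_{T_a(t)},\ \hat\mu_a(t)+c_{T_a(t)}],\qquad c_s=\sqrt{\frac{\log(4Ks^2/\delta)}{s}}.\tag{3}$$

The radius $c_s$ decreases in $s$, since $\log(4K/\delta)>2$. From the intervals, the algorithms compute an upper bound $U_a(t)$ on the gaps next to arm $a$ and a lower bound $L(t)$ on $\Delta$. Both are defined in Section 4.

### 3.1 Elimination Algorithm: MaxGapElim

All arms start active. Round $t$ has three steps.

1. Sample each active arm once.
2. Eliminate each active arm $a$ with $U_a(t)\le L(t)$.
3. Stop if exactly two arms remain active.

An eliminated arm keeps its last interval, which still enters the computation of the bounds.

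### 3.2 UCB Algorithm: MaxGapUCB

Fix a constant $\lambda>0$. Initially all arms are selected. Round $t$ has three steps.

1. Sample each selected arm once.
2. Select, for the next round, all arms that maximize $U_a(t)$.
3. Stop if $T_i(t)+T_j(t)\ge\lambda\sum_{a\ne i,j}T_a(t)$ for some $i\ne j$.

For this algorithm we follow [7, Appendix D.2] and let $I_a(t)$ be the intersection of the intervals (3) over rounds $1,\dots,t$. The intervals of each arm are then nested. Remark 2 discusses the algorithm without this convention.

## 4 Confidence Bounds for Gaps

A vector $\nu$ is *feasible* in round $t$ if $\nu_b\in I_b(t)$ for every $b$. The upper bound for arm $a$ is

$$U_a(t)=\max\{y-x:\ (x,y)\text{ is a gap of a feasible }\nu\text{ with }\nu_a\in\{x,y\}\}.\tag{4}$$

This is how [7] defines it, and Appendix A checks that their subroutine computes it. With $H_k$ the set of the $k$ arms of largest empirical mean, the lower bound is

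$$L(t)=\max_{1\le k<K}\Big(\min_{b\in H_k}l_b(t)-\max_{b\notin H_k}r_b(t)\Big).\tag{5}$$

Let $\mathcal E$ be the event that $\mu$ is feasible in every round. On $\mathcal E$, each vector $\nu$ that is feasible in round $t$ satisfies

$$|\nu_b-\mu_b|\le 2c_{T_b(t)}\qquad\text{for all }b.\tag{6}$$

The analysis rests on the next two lemmas.

**Lemma 1.** *Let $(x,y)$ be a gap of a vector $\nu$ that is feasible in round $t$. If $I_b(t)$ meets $[x,y]$, then $U_b(t)\ge y-x$.*

*Proof.* By symmetry, assume $\nu_b\le x$. Then $x\in I_b(t)$. Moving $\nu_b$ to $x$ keeps $\nu$ feasible and keeps $(x,y)$ a gap. ∎

**Lemma 2.** *Let $z$ lie in a gap $(x,y)$ of $\nu$ but in no gap of $\mu$. Then some arm $j$ satisfies*

$$\nu_j\le x<z\le\mu_j\qquad\text{or}\qquad\mu_j\le z<y\le\nu_j .$$

*In particular, $z$ lies between $\mu_j$ and $\nu_j$, and $|\nu_j-\mu_j|\ge\min\{z-x,\,y-z\}$.*

*Proof.* Otherwise the arms with $\nu_j\le x$ all have $\mu_j<z$, and the arms with $\nu_j\ge y$ all have $\mu_j>z$. These two nonempty sets partition the arms, so $z$ lies in a gap of $\mu$. ∎

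## 5 Analysis

We state the theorem, reduce it to explicit bounds for the two algorithms, and then prove those bounds.

**Theorem 1** ([7, Theorem 2]). *With probability at least $1-\delta$, each of MaxGapElim and MaxGapUCB stops after*

$$O\Bigg(\sum_{a\in S}\frac{\log\big(K/(\delta\gamma_a)\big)}{\gamma_a^2}\Bigg)$$

*samples. The implied constant is absolute for MaxGapElim and depends only on $\lambda$ for MaxGapUCB.*

Every arm is sampled at least once, so a summand below $1$ must be read as $1$. This can matter only when $\gamma_a>1$.

Let $n(g)=\min\{s\ge1:c_s<g\}$. If $c_s\ge g$, then $sg^2\le\log(4K/\delta)+2\log s$. Substituting $\log s\le sg^2/4+\log\big(4/(eg^2)\big)$ and using $64/e^2<K^3$ gives $s\le 8g^{-2}\log\big(K/(\delta g)\big)$. Hence, for any constant $B\ge1$, the number $n(\gamma_a/B)$ is at most a constant times the summand for arm $a$. Theorem 1 therefore follows from Theorems 2 and 3 below, together with the probability bound in Lemma 5.

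Both proofs use $\gamma_a$ in just one way. For each $a\in S$ there is a point $z_a$ that *lies in no gap of $\mu$* and satisfies

$$\mu_a+\gamma_a\le z_a\le\mu_a+\Delta-\gamma_a.\tag{7}$$

If $\gamma_a^r<\infty$, take the mean of a helper in (2). Otherwise $\mu_a$ is the largest mean, and we take $z_a=\mu_a+\Delta/2$.

Once $a$ is well estimated, any long feasible gap to its right covers $z_a$ with room to spare. Lemma 2 then produces a poorly estimated arm whose interval contains $z_a$, and Lemma 1 forces the algorithm to attend to that arm. Gaps to the left of $a$ are treated by reflecting the line.

### 5.1 Sample Complexity of MaxGapUCB

**Theorem 2.** *On $\mathcal E$, MaxGapUCB samples each $a\in S$ at most $3n(\gamma_a/4)$ times. It stops after at most $2+3(1+\lambda)\sum_{a\in S}n(\gamma_a/4)$ samples.*

*Proof.* Fix $a\in S$ and put $n=n(\gamma_a/4)$. Let $t_1<\dots<t_k$ be rounds in which $a$ is selected, $T_a\ge n$, and $U_a$ is attained by a gap $(x,y)$ with $x=\nu_a$. We show that $k<n$.

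In each of these rounds $y-x\ge\Delta$, because $a$ is selected and $\mu$ is feasible. Also $|x-\mu_a|<\gamma_a/2$ by (6). So (7) gives

$$x+\gamma_a/2<z_a<y-\gamma_a/2.$$

By Lemma 1, each of these rounds selects *every* arm whose interval contains $z_a$.

Apply Lemma 2 in round $t_k$. It gives an arm $j$ with $z_a\in I_j(t_k)$ and $|\nu_j-\mu_j|>\gamma_a/2$, so $T_j(t_k)<n$ by (6). The intervals are nested, so $I_j$ contained $z_a$ in all earlier rounds too. Thus $j$ was sampled in rounds $1,t_1+1,\dots,t_{k-1}+1$, and $k\le T_j(t_k)<n$.

The same bound holds for gaps to the left of $a$. Each sample of $a$ after its $n$-th follows a round of one of these two kinds, so $T_a\le3n$.

Finally, every round takes a sample, and $T_{(m)}+T_{(m+1)}<\lambda\sum_{a\in S}T_a$ after every round in which the algorithm does not stop. So it stops. The last round adds at most two samples of $(m)$ and $(m+1)$, which gives the total. ∎

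### 5.2 Sample Complexity of MaxGapElim

Here the intervals are not nested, and we need a little more than $\mathcal E$. Let $e_{b,s}$ be the average of the first $s$ samples of arm $b$, minus $\mu_b$. Let $\mathcal F\subseteq\mathcal E$ be the event that, for every arm $b$,

$$|e_{b,s}|\le0.71\,c_s\qquad\text{for all }s\ge1,\tag{8}$$

$$|e_{b,u}-e_{b,s}|+c_u\le1.28\,c_s\qquad\text{for all }u\ge s\ge200.\tag{9}$$

By (8), the interval after $s$ samples extends at least $0.29c_s$ on each side of the true mean. By (9), if $s\ge200$, neither endpoint later moves outward by more than $0.28c_s$. Lemma 5 in Appendix B shows that $\mathbb P(\mathcal F)\ge1-\delta$.

**Theorem 3.** *On $\mathcal F$, MaxGapElim eliminates each $a\in S$ by round $n(\gamma_a/10^5)$. It stops with $(m)$ and $(m+1)$ active, after at most $3\sum_{a\in S}n(\gamma_a/10^5)$ samples.*

*Proof.* Suppose $a\in S$ survives round $t$. We show that $\gamma_a\le10^5c_t$, and may assume $\gamma_a>6c_t$.

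By Lemma 3(c) below, $U_a(t)\ge L(t)\ge\Delta-4c_t$. By symmetry, let $U_a(t)$ be attained by a gap $(x,y)$ with $x=\nu_a$. Since $|x-\mu_a|\le2c_t$, (7) gives

$$\min\{z_a-x,\ y-z_a\}\ge\gamma_a-6c_t>0.$$

For the arm $j$ provided by Lemma 2, inequality (6) and Lemma 4 below give

$$\gamma_a-6c_t\le2c_{T_j(t)}\le45000\,c_t.$$

This proves the first claim. By Lemma 3(b), arms $(m)$ and $(m+1)$ are never eliminated. So the algorithm stops when the last arm of $S$ is eliminated, and each of these two arms has then been sampled $\max_{a\in S}T_a$ times. ∎

**Lemma 3.** *On $\mathcal F$, the following hold in each round $t$ of MaxGapElim.*

*(a) $L(t)\le\Delta-0.58c_t$.*

*(b) No arm whose interval meets $[\mu_{(m+1)},\mu_{(m)}]$ is eliminated.*

*(c) If $4c_t<\Delta$, then $L(t)\ge\Delta-4c_t$.*

*Proof.* For each $k$ we have $\min_{b\in H_k}\mu_b-\max_{b\notin H_k}\mu_b\le\Delta$. Every interval extends at least $0.29c_t$ on each side of its mean, which gives (a).

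Lemma 1 with $\nu=\mu$ shows that an arm $b$ as in (b) has $U_b(t)\ge\Delta>L(t)$. This proves (b).

For (c), consider an arm with $\mu_b\ge\mu_{(m)}$. If it is sampled in round $t$, then $l_b(t)\ge\mu_{(m)}-2c_t$. If it was eliminated earlier, then $l_b(t)>\mu_{(m)}$ by (b). Likewise, all the other arms have $r_b(t)\le\mu_{(m+1)}+2c_t$. The two groups of intervals are thus separated by at least $\Delta-4c_t>0$. So the upper group is $H_m$, and (c) follows from (5). ∎

The last lemma says that the arm found by Lemma 2 cannot have been eliminated much too early. It is proved in Appendix B.

**Lemma 4.** *Assume $\mathcal F$. Let $\nu$ be feasible in round $t$ of MaxGapElim, with a gap $(x,y)$ of length at least $\Delta-4c_t$. Call arm $j$ misplaced if $\nu_j\le x<\mu_j$ or $\mu_j<y\le\nu_j$. Then every misplaced arm has $c_{T_j(t)}\le22500\,c_t$.*

**Remark 1** (MaxGapElim with nested intervals). A small change to the algorithm makes Appendix B unnecessary. Intersect the intervals as in Section 3.2, maximize (5) over all splits into two nonempty sets, and eliminate only when $U_a<L$. On $\mathcal E$ we have $L\le\Delta$, so Lemma 3(b) and (c) hold as before.

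In the proof of Theorem 3, $z_a\in I_j(t)$, so Lemma 1 gives $U_j(t)\ge y-x\ge L(t)$. Now $U_j$ is nonincreasing and $L$ is nondecreasing, so $j$ has never been eliminated. Hence $T_j(t)=t$ and $\gamma_a\le8c_t$. This version therefore samples $a$ at most $n(\gamma_a/8)$ times on $\mathcal E$. Like Theorem 2, the bound holds for any rewards for which the intervals are valid.

## 6 Conclusion

The MaxGap sample complexity bound comes from two facts. A feasible gap is shared by every arm whose interval touches it. A feasible gap that covers a point outside the true gaps must move some arm across that point. With nested intervals these facts give the bound almost at once, for both algorithms. The only additional work is to show that the unintersected intervals of MaxGapElim are close enough to nested.

## References

[1] G. D. Chandran, K. S. Reddy and S. Bhashyam. Online clustering of data sequences with bandit information. arXiv:2501.11421, 2025.

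[2] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[4] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17, 2020. arXiv:1808.03204.

[5] K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.

[6] S. Kalyanakrishnan, A. Tewari, P. Auer and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

[7] S. Katariya, A. Tripathy and R. Nowak. MaxGap bandit: Adaptive algorithms for approximate ranking. *NeurIPS*, 2019. Numbering refers to arXiv:1906.00547.

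[8] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A Details for Section 4: Computing the Upper Bound

We check that [7, Algorithm 4] returns (4). Suppress $t$, and place $\nu_a$ at a point $x\in I_a$. The arms in $J(x)=\{j:l_j>x\}$ are forced to the right of $x$, and every other arm can be placed at or to the left of $x$. So the longest feasible gap starting at $\nu_a=x$ has length

$$G_a^r(x)=\begin{cases}\min_{j\in J(x)}r_j-x&\text{if }J(x)\neq\emptyset,\\[2pt] \max_{j\ne a}r_j-x&\text{otherwise,}\end{cases}$$

where a nonpositive value means that there is no such gap.

Lowering $x$ to the nearest left endpoint $l_i\le x$ keeps $x$ in $I_a$, leaves $J(x)$ unchanged, and does not decrease $G_a^r(x)$. It therefore suffices to maximize $G_a^r$ over the left endpoints that lie in $I_a$. The subroutine does this, repeats the computation in mirror image for gaps ending at $\nu_a$, and returns the larger value.

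## B Details for Section 5.2: Eliminated Arms

*Proof of Lemma 4.* Let $P=\{b:\nu_b\le x\}$ and $Q=\{b:\nu_b\ge y\}$. For a misplaced arm $j$, put

$$s=T_j(t),\qquad x'=\max_{b\in P}l_b(s),\qquad y'=\min_{b\in Q}r_b(s).$$

Call $j$ *regular* if $x'\le x+0.28c_s$ and $y'\ge y-0.28c_s$.

**A regular arm has $c_s\le200c_t$.** This is clear if $s=t$, so suppose that $j$ was eliminated in round $s<t$. We claim that $U_j(s)\ge y-x-0.56c_s$, and may assume that the right side is positive. Then $x'<y'$. Placing $P$ at its left endpoints and $Q$ at its right endpoints shows that $(x',y')$ is a gap of a vector feasible in round $s$. By symmetry let $j\in P$, so that $\mu_j>x$. By (8),

$$l_j(s)\le x'\le x+0.28c_s<\mu_j+0.29c_s\le r_j(s).$$

Lemma 1 now gives the claim. With Lemma 3(a), we obtain

$$\Delta-4c_t-0.56c_s\le U_j(s)\le L(s)\le\Delta-0.58c_s,$$

and hence $c_s\le200c_t$.

**A misplaced arm with $s\ge200$ is regular.** Let $b\in P$. Either its interval has not changed since round $s$, or $T_b(s)=s$ and (9) applies. In both cases $l_b(s)\le l_b(t)+0.28c_s\le x+0.28c_s$. The argument for $Q$ is symmetric.

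**The first 199 rounds cost a constant factor.** Suppose some misplaced arm has fewer than 200 samples. Among these arms, let $j$ have the largest count $s$. If $j$ is regular, then $c_s\le200c_t$.

If not, assume by symmetry that $l_b(s)>x+0.28c_s$ for some $b\in P$. Then $\mu_b>x+0.28c_s$, so $b$ is misplaced, and $c_{T_b(t)}>0.14c_s$ by (6). Since $l_b(t)\le x$, arm $b$ was sampled after round $s$. The choice of $j$ then forces $T_b(t)\ge200$, so $c_{T_b(t)}\le200c_t$ by the first two steps.

In either case $c_s\le1500c_t$. Every radius is therefore at most $c_1\le\sqrt s\,c_s\le22500\,c_t$. ∎

**Lemma 5.** *Under (1), $\mathbb P(\mathcal E)\ge\mathbb P(\mathcal F)\ge1-\delta$.*

*Proof.* Ville's inequality [8, 4] states that a nonnegative supermartingale started at $1$ ever reaches a level $w>0$ with probability at most $1/w$.

Fix an arm, write $e_s$ for $e_{b,s}$, and let $W_k$ be the sum of its first $k$ centered samples. For $q>0$, the process $\exp\big(8q(W_k-qk)\big)$ is such a supermartingale by (1). So for $p>0$,

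$$\mathbb P(\exists k\ge0:\ W_k\ge p+qk)\le e^{-8pq}.\tag{10}$$

This holds trivially for $q\le0$ as well.

Put $\beta_s=sc_s^2$, so that $e^{-\beta_s}=\delta/(4Ks^2)$. Taking $q=0.355c_s$ and $p=sq$ gives $\mathbb P(e_s>0.71c_s)\le e^{-\beta_s}$.

Next let $D_s$ be the event that, for some $u\ge s$,

$$e_u-e_s>\Big(\frac34-\frac{s}{2u}\Big)c_s,\qquad\text{that is,}\qquad W_u-W_s>\frac{sc_s}4+\Big(e_s+\frac{3c_s}4\Big)(u-s).$$

Apply (10) conditionally on the first $s$ samples, and then use (1):

$$\mathbb P(D_s)\le\mathbb E\exp\big(-2c_sW_s-\tfrac32\beta_s\big)\le\exp\big(\tfrac12\beta_s-\tfrac32\beta_s\big)=e^{-\beta_s}.$$

Both estimates also hold with the signs of the errors reversed. Over all arms and both signs, the first events for $s\ge1$ and the events $D_s$ for $s\ge200$ have total probability at most

$$\frac\delta2\Big(\frac{\pi^2}6+\frac1{199}\Big)<\delta.$$

Suppose none of them occurs. Then (8) holds. For $u\ge s\ge200$, put $v=s/u$. Since $\beta_s\ge\log(12\cdot200^2)>13$ and $v\log(1/v)\le1/e$,

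$$\frac{c_u}{c_s}=\sqrt{v+\frac{2v\log(1/v)}{\beta_s}}\le\sqrt{v+0.06}\le0.53+\frac v2.$$

Adding $|e_u-e_s|/c_s\le0.75-v/2$ gives (9). ∎

## C Details for Section 5: The Role of Nested Intervals

The following remarks are not needed for Theorem 1.

**Remark 2** (MaxGapUCB without intersection). Suppose MaxGapUCB uses the intervals (3) directly. If $\gamma_a^r<\infty$, take $j$ in the proof of Theorem 2 to be the helper. On $\mathcal E$ its interval always contains $z_a=\mu_j$, and $\nu_j\notin(x,y)$ gives $|\nu_j-\mu_j|>\gamma_a/2$. So the proof goes through without nesting.

If $\gamma_a^r=\infty$, then $z_a=\mu_a+\Delta/2$ is more than $\Delta/4$ from both $x$ and $y$. By Lemmas 1 and 2, each of the $k$ rounds selects an arm with fewer than $n(\Delta/8)$ samples. Hence $k\le Kn(\Delta/8)$.

When the largest and smallest means each belong to a single arm, the second case adds at most $2Kn(\Delta/8)\le6\sum_{a\in S}n(\gamma_a/4)$ samples of arms in $S$. Theorem 1 then holds for this version too.

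**Remark 3** ($\mathcal E$ alone does not suffice for MaxGapElim). Let $K=5$, $c=c_1$ and $0<\epsilon<c$, and take

$$\mu=(0,\ c,\ 10c-\epsilon,\ 19c-\epsilon,\ 29c-\epsilon).$$

Then $\Delta=10c$, $S=\{1,2,3\}$ and $\gamma_1=\gamma_2=\gamma_3=c$. Suppose the first samples have errors $(c,0,-c,-c,c)$, and every later update makes the empirical mean exact. All intervals then contain their means.

In round 1 we have $L=10c$, $U_1=U_2=10c-\epsilon$ and $U_3=11c$. So exactly arms 1 and 2 are eliminated, both with the interval $[0,2c]$. In each later round,

$$L(t)=10c-2c_t\qquad\text{and}\qquad U_3(t)\ge10c-\epsilon+c_t.$$

Arm 3 therefore survives as long as $3c_t>\epsilon$. This time is unbounded as $\epsilon\to0$, although the parameters $\gamma_a$ stay fixed. Thus no bound in terms of the $\gamma_a$ follows from $\mathcal E$ alone, which is the only event assumed in [7, Lemmas 6 and 7]. The sample path violates (8), so it is consistent with Theorem 3.
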